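\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Err}{\mathcal E}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\rt}{\mathbf t}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

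\title{The exact price of weight tying in state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The control formulation of state-space model (SSM) training optimizes a
parameter path that varies along the sequence, whereas an actual SSM uses the
same weights at every position. We determine the worst-case gap between the two
problems for selective recurrences with dense gates. Let the input come from a
stationary unifilar source with $h$ states, and let the target be any
square-integrable, causal, time-invariant map. We compare the least discounted
mean-square error of a tied model with $K$ states to that of a parameter path
with $n$ states. When $h$ divides $K+1$, the worst ratio is exactly
$(K+1)/(K+1-nh)$ if $K\ge nh$, and it is infinite otherwise. Thus the cost of
tying is set by the memory of the input source, and depends on neither the
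horizon nor the memory of the target. The upper bound extends to hidden Markov
sources with a normalized readout, and the factor $h$ disappears when the gates
can read the source state. For the continuous-time ensemble-control problem of
Feng and Lu, we construct stationary instances on which a three-state path beats
all tied models of any prescribed dimension by any prescribed factor.
\end{abstract}

\maketitle

\section{Introduction}

A state-space model (SSM) summarizes the past of a sequence in a vector that is
updated by an affine map at each step. In S4 \cite{S4} the linear part of this
map is fixed. In selective models such as Mamba \cite{Mamba} it depends on the
current token. In both cases the weights are \emph{tied}: one set of weights
serves all positions, so that the model can be run on sequences of any length.

Feng and Lu \cite{FL} analyze SSM training as an ensemble optimal control
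problem. Their control is a \emph{parameter path}, which assigns separate weights
to each position. They prove that mirror descent converges to the optimal path
under sufficiently strong regularization, and they recover the gradient of a tied
model by summing the path gradient along the sequence. This relates the gradients
of the two problems but leaves their optimal values unrelated. To draw
conclusions about SSMs from the control problem, one must know whether a good
parameter path implies the existence of a good tied model of comparable size.

The question is meaningful when the task itself does not depend on position, that
is, when the input is stationary and the target is time-invariant. Symmetry alone
does not answer it, because models of a given state dimension do not form a
convex set. One can average a path over its time shifts, or store a clock in the
state, but either construction multiplies the dimension by the horizon.

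\medskip

We answer the question for inputs generated by finite-state sources. Let
$\Pi_h(n,K)$ be the worst ratio between the optimal error of a tied model with
$K$ states and that of a path with $n$ states. The worst case is taken over all
unifilar sources with $h$ states, all targets, and all discount factors. Our main
result, Theorem~\ref{thm:price}, is that
\begin{equation}\label{eq:intro}
\Pi_h(n,K)=
\begin{cases}
\dfrac{K+1}{K+1-nh},& K\ge nh,\\[8pt]
\infty,& K<nh,
\end{cases}
\qquad\text{whenever $h$ divides $K+1$.}
\end{equation}
For independent tokens $h=1$, and the formula covers every $K$. No realizability,
smoothness, or memory decay is assumed of the target.

There are three contributions. The first is the upper bound in \eqref{eq:intro}.
We average over time the part of the target's state covariance that the path
explains. The average has small trace but may have full rank. Subtracting a
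multiple of the identity leaves few positive eigenvalues, and we show that the
resulting indefinite matrix still yields a tied model, whose dimension is the
number of those eigenvalues. The second is the matching lower bound. We construct
a task on which a path reuses the same $n$ coordinates in all $h$ source states,
while a tied model that is one coordinate short learns almost nothing. The third
concerns continuous time. The upper bound carries over to held inputs with a
sampled cost. Under the general assumptions of \cite{FL}, however, no comparison
of this kind is possible, even for stationary inputs.

Section~\ref{sec:form} formulates the two problems. Section~\ref{sec:upper}
converts a path into a tied model. Section~\ref{sec:lower} proves sharpness and
deduces \eqref{eq:intro}. Section~\ref{sec:cont} treats continuous time.

\subsection*{Related Work}

Whether time variation helps on a time-invariant task is a classical question.
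For several feedback problems with time-invariant plants it does not; see Shamma
and Dahleh \cite{SD}. Those results place no bound on the order of the
controller. Under a memory constraint the answer can change: Cover \cite{Cover}
showed that a time-varying automaton with four states can test hypotheses with
vanishing error, which time-invariant automata in general cannot do \cite{HC}.
For translation-invariant matrix product states, the general construction of a
site-independent representation multiplies the bond dimension by the length of
the chain \cite{PVWC}.

The approximation theory of tied models includes rational approximation in $H^2$
\cite{BCQ}, the effect of long memory on recurrent models \cite{LHEL,Song}, the
expressivity of selective SSMs \cite{Cirone}, and approximate minimization of
weighted automata \cite{BPP,LPR}. The closest quantitative result is due to
Cedillo Vayson de Pradenne and Cotler \cite{CC}. Using singular-value shrinkage
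related to Frequent Directions \cite{GLPW}, they compress a vector to a matrix
product state of bond dimension $K$ whose squared error is within the factor
$(K+1)/(K+1-n)$ of the optimum for bond dimension $n$. This is the constant in
\eqref{eq:intro} for $h=1$, and our spectral shift is in the same spirit. In
their theorem both states have site-dependent tensors and the norm is
unweighted, so in our terms it compares two paths under independent inputs.

Reading the order of an approximant from the inertia of an indefinite form is an
idea from Adamyan--Arov--Kre\u{\i}n theory \cite{AAK,Glover}. Finding the
approximant as a fixed point in a ball of contractions follows Treil and Volberg
\cite{TV}; see Popescu \cite{Popescu} for a noncommutative version of the theory.
Lemma~\ref{lem:fixed} adapts these ideas, and we prove it in full. Second moments
conditioned on a Markov state are standard for jump linear systems \cite{CFM}.

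\begin{notation}
We write $[h]=\{1,\dots,h\}$, $|\cdot|$ for the Euclidean norm, and $\preceq$ for
the positive semidefinite order. A \emph{field} is a family of matrices
$X=(X(s))_{s\in[h]}$ whose sizes may depend on $s$ and may be zero. Products,
inverses, and inequalities of fields are understood for each $s$, and $\|X\|$ is
the largest operator norm of the $X(s)$. When all sizes agree,
$\langle X\rangle:=h^{-1}\sum_sX(s)$.
\end{notation}

\section{Parameter Paths and Tied Models}\label{sec:form}

We first define the two training problems and give examples of sources. We then
introduce the description of the target that both bounds use.

\subsection{Sources, targets, and the training objective}

The input is a sequence of tokens $(\omega_t)_{t\in\mathbb Z}$ in a measurable
alphabet $\Sigma$.

\begin{assumption}\label{ass:main}
The input and the target satisfy the following conditions.
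\begin{enumerate}
\item There are source states $s_t\in[h]$, each value having positive
probability, such that $\xi_t:=(s_t,\omega_t,s_{t+1})$ is stationary and the
conditional law of $\xi_t$ given $\mathcal G_t:=\sigma(\xi_r:r<t)$ depends only
on $s_t$.
\item The target is $\F_t=F(\dots,\omega_{t-1},\omega_t)\in\R^{d'}$ for a
measurable map $F$, and $\E|\F_0|^2<\infty$.
\end{enumerate}
\end{assumption}

Condition (1) describes a hidden Markov source. It is \emph{unifilar} if
$s_{t+1}=\delta(s_t,\omega_t)$ for a measurable map
$\delta:[h]\times\Sigma\to[h]$. We use (1) in the form
\begin{equation}\label{eq:markov}
\E[X\mid\xi_t]=\E[X\mid s_t]
\qquad\text{for integrable $\mathcal G_t$-measurable $X$.}
\end{equation}

A \emph{parameter path} $u$ with $n$ states consists of an initial state
$x_0=x_0(s_0)\in\R^n$ and bounded measurable coefficients $A_t,B_t,C_t,D_t$ on
$\Sigma$. It produces outputs by
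\begin{equation}\label{eq:ssm}
x_{t+1}=A_t(\omega_t)x_t+B_t(\omega_t),\qquad
y_t=C_t(\omega_t)x_t+D_t(\omega_t),\qquad t\ge0.
\end{equation}
A \emph{tied model} is a path whose coefficients do not depend on $t$. For a
discount factor $\gamma\in(0,1)$ and an integer horizon $T\ge1$, the losses are
\[
J_\gamma[u]:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E|y_t-\F_t|^2,
\qquad
\bar J_T[u]:=\frac1T\sum_{t=0}^{T-1}\E|y_t-\F_t|^2 .
\]
Let $E^{\rm path}_n$ and $E^{\rm tied}_K$ be the infima of $J_\gamma$ over paths
with $n$ states and over tied models with $K$ states.

\begin{definition}[Price of weight tying]
The price $\Pi_h(n,K)$ is the least constant $c$ such that
$E^{\rm tied}_K\le c\,E^{\rm path}_n$ for every unifilar source with $h$ states,
every target, and every $\gamma\in(0,1)$. It is $\infty$ if there is no such
constant.
\end{definition}

\begin{remark}
The gates in \eqref{eq:ssm} are dense and the loss is unregularized, so the state
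dimension is the only constrained resource. A fixed readout $y_t=Cx_{t+1}$, as in
\cite{FL}, is a special case of \eqref{eq:ssm}. Conversely, appending $y_t$ to
the state gives a fixed readout at the cost of $d'$ states.
\end{remark}

\subsection{Examples: independent, Markov, and hidden Markov inputs}

Independent tokens with any common law form a unifilar source with $h=1$. A
stationary Markov chain of order $m$ on a finite alphabet is unifilar with
$s_t=(\omega_{t-m},\dots,\omega_{t-1})$. Unifilar sources also include processes
of infinite Markov order, such as the one in Section~\ref{sec:lower}.

Two variants of \eqref{eq:ssm} will appear. A model is \emph{source-aware} if its
coefficients are functions of $\xi_t$ in place of $\omega_t$. For a chain of
order $m$ this means that the gates read the last $m+1$ tokens, as they may after
a short convolution. A \emph{normalized} tied model computes
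$(r_t,\tilde y_t)\in\R\times\R^{d'}$ as the output of a tied model, with $r_t>0$
almost surely, and returns $\tilde y_t/r_t$. This is the form of readout used in
linear attention \cite{KVPF}.

\subsection{Realizations of the target}

\begin{definition}[Realization]\label{def:real}
A realization of the target is a process $z_t\in\R^{N(s_t)}$, given by a fixed
measurable function of $(\xi_{t-1},\xi_{t-2},\dots)$, together with bounded
measurable coefficients such that
\begin{equation}\label{eq:real}
\begin{gathered}
z_{t+1}=\sA(\xi_t)z_t+\sB(\xi_t),\qquad \F_t=\sC(\xi_t)z_t+\sD(\xi_t),\\
\E[z_t\mid s_t]=0,\qquad \E[z_tz_t^\top\mid s_t]=I .
\end{gathered}
\end{equation}
\end{definition}

\begin{lemma}[Density]\label{lem:density}
Under Assumption~\ref{ass:main}, for every $\varepsilon>0$ there is a target
$\F'$ that has a realization and satisfies
$\E|\F'_0-\F_0|^2\le\varepsilon^2$.
\end{lemma}

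\begin{proof}
See Appendix~\ref{app:density}.
\end{proof}

The dimensions $N(s)$ will not enter the upper bound. Given a realization and a
field $X$ of $N(s)\times N(s)$ matrices, define
\begin{equation}\label{eq:operators}
\begin{aligned}
\T(X)(s)&:=\E\bigl[\sA(\xi_0)X(s_0)\sA(\xi_0)^\top\mid s_1=s\bigr],&
R(s)&:=\E\bigl[\sB(\xi_0)\sB(\xi_0)^\top\mid s_1=s\bigr],\\
\Err(X)&:=\E\tr\bigl(\sC(\xi_0)X(s_0)\sC(\xi_0)^\top\bigr),&
\Phi(X)&:=\gamma\bigl(\T(X)+R\bigr).
\end{aligned}
\end{equation}
The maps $\T$ and $\Err$ are linear and order preserving, and $\Phi$ is affine.
By \eqref{eq:markov} and \eqref{eq:real},
\begin{equation}\label{eq:unital}
\E[\sB(\xi_0)\mid s_1]=0,\qquad \T(I)+R=I,\qquad \Phi(I)=\gamma I .
\end{equation}

\section{From a Parameter Path to a Tied Model}\label{sec:upper}

We first show that every path yields a solution of $M\preceq\Phi(M)$ with small
trace. We then show that every strict solution, positive or not, yields a tied
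model. A shift of the spectrum connects the two statements. Assumption~\ref{ass:main}
holds throughout, and in the first two subsections a realization is fixed.

\subsection{The covariance explained by a path}

\begin{lemma}[Averaged explained covariance]\label{lem:path}
For every source-aware path $u$ with $n$ states there is a field $\bar M$ with
\[
0\preceq\bar M\preceq\Phi(\bar M),\qquad
\tr\bar M(s)\le n\quad(s\in[h]),\qquad
\Err(I-\bar M)\le J_\gamma[u].
\]
\end{lemma}

\begin{proof}
On each event $\{s_t=s\}$, let $\hat z_t$ be the least-squares approximation of
$z_t$ by an affine function of $x_t$. Put $e_t:=z_t-\hat z_t$ and
$M_t(s):=\E[\hat z_t\hat z_t^\top\mid s_t=s]$. The conditional covariance of
$e_t$ is $I-M_t$, so $0\preceq M_t\preceq I$. Since $z_t$ is conditionally
centered, $\hat z_t$ is a linear function of $x_t-\E[x_t\mid s_t]$. Hence
$M_t(s)$ has rank at most $n$, and therefore trace at most $n$. Also $M_0=0$,
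because $x_0$ is a function of $s_0$.

By \eqref{eq:markov}, $\E[e_t\mid\xi_t]=0$ and $\E[e_tx_t^\top\mid\xi_t]=0$. In
the identities
\begin{equation}\label{eq:split}
\begin{aligned}
e_{t+1}&=\sA(\xi_t)e_t+\bigl(\sA(\xi_t)\hat z_t+\sB(\xi_t)-\hat z_{t+1}\bigr),\\
\F_t-y_t&=\sC(\xi_t)e_t+\bigl(\sC(\xi_t)\hat z_t+\sD(\xi_t)-y_t\bigr),
\end{aligned}
\end{equation}
each bracket is affine in $x_t$ with coefficients depending only on $\xi_t$.
Given $\xi_t$, it is therefore orthogonal to $e_t$. Taking second moments gives
\[
I-M_{t+1}\succeq\T(I-M_t),\qquad \E|\F_t-y_t|^2\ge\Err(I-M_t).
\]
By \eqref{eq:unital}, the first inequality reads $M_{t+1}\preceq\T(M_t)+R$.
Since $M_0=0$, the field $\bar M:=(1-\gamma)\sum_t\gamma^tM_t$ has the stated
properties.
\end{proof}

\subsection{Tied models from indefinite solutions}

Let $M$ be a symmetric field with $M\prec\Phi(M)$, and let $k(s)$ be the number
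of positive eigenvalues of $M(s)$. Write
\[
M=PP^\top-QQ^\top,\qquad
P(s)\in\R^{N(s)\times k(s)},\quad Q(s)\in\R^{N(s)\times N(s)} .
\]
The positive part $PP^\top$ need not satisfy the inequality. The next lemma
corrects it without increasing its rank.

\begin{lemma}[Removal of the negative part]\label{lem:fixed}
There are fields $V,Y$ of size $N(s)\times k(s)$ and a field $H\succ0$ of size
$k(s)\times k(s)$ such that
\begin{equation}\label{eq:three}
Y^\top\Phi(PHP^\top)Y\preceq H,\qquad
\Phi(VP^\top)Y=V,\qquad
VH^{-1}V^\top\succeq M .
\end{equation}
\end{lemma}

\begin{proof}
Set $W:=\Phi(PP^\top)+QQ^\top$. The hypothesis says that
$PP^\top+\gamma\T(QQ^\top)\prec W$. Thus $W\succ0$, and for some $\rho\in(0,1)$,
\begin{equation}\label{eq:rho}
PP^\top+\gamma\T(QQ^\top)\preceq\rho^2W .
\end{equation}
For a field $Z$ of size $N(s)\times k(s)$ with $\|Z\|\le1$, let
$L_Z:=W-\gamma\T(QZP^\top)$. Fix $s$ and suppose that $L_Z(s)p=P(s)a$ for vectors
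$p,a$. Evaluating fields at $s$ outside the expectation and at $s_0$ inside it,
the Cauchy--Schwarz inequality gives
\begin{align*}
p^\top Wp
&=(P^\top p)\cdot a
+\gamma\,\E\bigl[(Q^\top\sA^\top p)\cdot(ZP^\top\sA^\top p)\mid s_1=s\bigr]\\
&\le\Bigl(p^\top\bigl(PP^\top+\gamma\T(QQ^\top)\bigr)p\Bigr)^{1/2}
\Bigl(|a|^2+\gamma\,p^\top\T(PZ^\top ZP^\top)p\Bigr)^{1/2}.
\end{align*}
Together with \eqref{eq:rho}, this yields
\begin{equation}\label{eq:energy}
p^\top Wp\le\rho^2\bigl(|a|^2+\gamma\,p^\top\T(PZ^\top ZP^\top)p\bigr).
\end{equation}
Since $\gamma\T(PZ^\top ZP^\top)\preceq W$, taking $a=0$ forces $p=0$. Hence
$L_Z$ is invertible. Let $Y_Z:=L_Z^{-1}P$. Applying \eqref{eq:energy} with
$p=Y_Za$ for all $a$, and using $\rho<1$ in its last term, we obtain
\begin{equation}\label{eq:ball}
Y_Z^\top\Phi\bigl(P(I-Z^\top Z)P^\top\bigr)Y_Z
+(Q^\top Y_Z)^\top(Q^\top Y_Z)\preceq\rho^2I .
\end{equation}
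The first term is positive semidefinite. Therefore the continuous map
$Z\mapsto Q^\top Y_Z$ sends the compact convex set $\{\|Z\|\le1\}$ into
$\{\|Z\|\le\rho\}$. By Brouwer's theorem it has a fixed point $Z$. Put
\[
Y:=Y_Z,\qquad H:=I-Z^\top Z\succ0,\qquad V:=P-QZ .
\]
The first relation in \eqref{eq:three} follows from \eqref{eq:ball}. The second
is the equation $L_ZY=P$ with $Q^\top Y=Z$ substituted. For the third, fix $s$
and a vector $v$, and let $w:=H^{-1/2}V^\top v$. Then
$P^\top v=H^{1/2}w+Z^\top Q^\top v$. The matrix $[\,H^{1/2}\ \ Z^\top]$ has
orthonormal rows, so $|P^\top v|^2\le|w|^2+|Q^\top v|^2$. This is the inequality
$v^\top Mv\le v^\top VH^{-1}V^\top v$.
\end{proof}

\begin{proposition}[The tied model]\label{prop:tied}
The source-aware tied recurrence
\begin{equation}\label{eq:student}
\begin{aligned}
x_{t+1}&=Y(s_{t+1})^\top\bigl(\sA(\xi_t)P(s_t)x_t+\sB(\xi_t)\bigr),\qquad x_0=0,\\
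y_t&=\sC(\xi_t)V(s_t)H(s_t)^{-1}x_t+\sD(\xi_t),
\end{aligned}
\end{equation}
with $x_t\in\R^{k(s_t)}$, has loss $J_\gamma\le\Err(I-M)$.
\end{proposition}

\begin{proof}
By \eqref{eq:markov}, \eqref{eq:unital}, and induction, $\E[x_t\mid s_t]=0$. The
fields $G_t(s):=\E[x_tx_t^\top\mid s_t=s]$ and
$X_t(s):=\E[z_tx_t^\top\mid s_t=s]$ vanish at $t=0$ and satisfy
\[
G_{t+1}=Y^\top\bigl(\T(PG_tP^\top)+R\bigr)Y,\qquad
X_{t+1}=\bigl(\T(X_tP^\top)+R\bigr)Y .
\]
The partial sums $G^{(m)}:=(1-\gamma)\sum_{t\le m}\gamma^tG_t$ obey
$G^{(m+1)}\preceq Y^\top\Phi(PG^{(m)}P^\top)Y$. By \eqref{eq:three} and
induction, they increase to a limit $\bar G\preceq H$. By Cauchy--Schwarz, the
series $\bar X:=(1-\gamma)\sum_t\gamma^tX_t$ then converges absolutely, and
$\bar X=\Phi(\bar XP^\top)Y$.

We claim that $\bar X=V$. The difference $\Xi:=\bar X-V$ satisfies
$\Xi=\gamma\T(\Xi P^\top)Y$. For each $s$ and all vectors $a,b$,
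Cauchy--Schwarz gives
\begin{align*}
|a^\top\Xi b|
&\le\|\Xi H^{-1/2}\|\,\bigl(\gamma\,a^\top\T(I)a\bigr)^{1/2}
\bigl(\gamma\,b^\top Y^\top\T(PHP^\top)Yb\bigr)^{1/2}\\
&\le\sqrt\gamma\,\|\Xi H^{-1/2}\|\,|a|\,|H^{1/2}b| .
\end{align*}
Thus $\|\Xi H^{-1/2}\|\le\sqrt\gamma\,\|\Xi H^{-1/2}\|$, which proves the claim.

Finally, $\F_t-y_t=\sC(\xi_t)(z_t-VH^{-1}x_t)$. Using \eqref{eq:markov},
$\bar X=V$, $\bar G\preceq H$, and \eqref{eq:three},
\[
J_\gamma=\Err\bigl(I-2VH^{-1}V^\top+VH^{-1}\bar GH^{-1}V^\top\bigr)
\le\Err\bigl(I-VH^{-1}V^\top\bigr)\le\Err(I-M).\qedhere
\]
\end{proof}

\subsection{Upper bounds}

\begin{theorem}[Tying a parameter path]\label{thm:upper}
Suppose Assumption~\ref{ass:main} holds. Let $\ell>n\ge1$ be integers, let
$\gamma\in(0,1)$, and let $u$ be a path with $n$ states, possibly source-aware.
The infimum of $J_\gamma$ over each of the following classes is at most
\[
\frac{\ell}{\ell-n}\,J_\gamma[u].
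\]
\begin{enumerate}
\item Source-aware tied models with $\ell-1$ states.
\item Tied models with $\ell h-1$ states, provided that the source is unifilar.
\item Normalized tied models with $\ell h$ states.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\F$ by the target $\F'$ of Lemma~\ref{lem:density} changes
$\sqrt{J_\gamma}$ by at most $\varepsilon$, for every model. We may therefore
assume that $\F$ has a realization.

For (1), take $\bar M$ from Lemma~\ref{lem:path} and set
\[
c:=\frac{\ell}{\ell-n},\qquad M:=c\bar M-(c-1)I .
\]
Since $\Phi$ is affine and $\Phi(I)=\gamma I$,
\[
\Phi(M)=c\,\Phi(\bar M)-(c-1)\gamma I\succeq M+(c-1)(1-\gamma)I\succ M .
\]
The positive eigenvalues of $M(s)$ correspond to the eigenvalues of $\bar M(s)$
that exceed $n/\ell$. There are at most $\ell-1$ of these, because
$\bar M(s)\succeq0$ has trace at most $n$. After padding with zero coordinates,
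Proposition~\ref{prop:tied} gives a source-aware tied model with $\ell-1$ states
and loss at most $\Err(I-M)=c\,\Err(I-\bar M)\le c\,J_\gamma[u]$.

Write this model in homogeneous coordinates $\tilde x_t:=(1,x_t)\in\R^\ell$ as
\[
\tilde x_{t+1}=\tilde A(\xi_t)\tilde x_t,\qquad (1,y_t)=\tilde C(\xi_t)\tilde x_t .
\]
For weights $p(a,s'\mid s)\in[0,1]$, consider the tied model with state
$v_t=(v_t(s))_{s\in[h]}\in\R^{\ell h}$ given by
$v_0(s)=\mathbf 1_{\{s=s_0\}}\tilde x_0$ and
\begin{equation}\label{eq:lift}
\begin{aligned}
v_{t+1}(s')&=\sum_{s}p(\omega_t,s'\mid s)\,\tilde A(s,\omega_t,s')\,v_t(s),\\
(r_t,\tilde y_t)&=\sum_{s,s'}p(\omega_t,s'\mid s)\,\tilde C(s,\omega_t,s')\,v_t(s).
\end{aligned}
\end{equation}
Its coefficients depend on the current token only.

For (2), take $p(a,s'\mid s)=\mathbf 1_{\{s'=\delta(s,a)\}}$. Then
$v_t(s)=\mathbf 1_{\{s=s_t\}}\tilde x_t$ and $\tilde y_t=y_t$. The first
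coordinates of the $h$ blocks sum to one. Eliminating one of them leaves a model
of the form \eqref{eq:ssm} with $\ell h-1$ states.

For (3), let $p(\cdot,s'\mid s)$ be the density of
$\mathbb P(\omega_0\in\cdot\,,\,s_1=s'\mid s_0=s)$ with respect to the measure
$\sum_r\mathbb P(\omega_0\in\cdot\mid s_0=r)$. Expanding \eqref{eq:lift} sums
$(1,y_t)$ over all hidden sequences $s_1,\dots,s_{t+1}$, weighted by their joint
density with the observed tokens. By Bayes' rule, $r_t>0$ almost surely and
\[
\tilde y_t/r_t=\E[y_t\mid\mathcal G_0,\omega_0,\dots,\omega_t].
\]
The target $\F_t$ is measurable with respect to the conditioning
$\sigma$-algebra. Jensen's inequality therefore shows that the loss does not
increase.
\end{proof}

\begin{corollary}[Fixed horizon]\label{cor:horizon}
For every $T\ge1$, Theorem~\ref{thm:upper} holds with $\bar J_T$ in place of
$J_\gamma$ and with the constant $4\ell/(\ell-n)$.
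\end{corollary}

\begin{proof}
Restart $u$ from $x_0(s_{jT})$ at each time $jT$. This defines a source-aware
path $u'$ whose expected errors are $T$-periodic, by stationarity. Choose $\gamma$
with $\gamma^T=1/2$. Then $J_\gamma[u']\le2(1-\gamma)T\bar J_T[u]$, while every
model satisfies $J_\gamma\ge\frac12(1-\gamma)T\bar J_T$. Apply
Theorem~\ref{thm:upper} to $u'$.
\end{proof}

\section{Sharpness and the Exact Price}\label{sec:lower}

We now show that the constant in Theorem~\ref{thm:upper}(2) is optimal. The
target keeps $\ell$ numbers for a long time and moves them around a cycle. During
runs of blank tokens it also rescales them, at a rate that depends on the source
state. A path can postpone the rescaling until the run ends, because it knows the
time. A tied model must carry out all $h$ versions of it with a single matrix.

\subsection{The source and the target}

Fix $h,\ell\ge1$. The alphabet consists of a blank $\circ$ and the tuples
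$(s,s',\sigma,\nu)$ with $s,s'\in[h]$ and $\sigma,\nu\in\{\pm1\}^\ell$. In state
$s$, with probability $1/2$ the source emits $\circ$ and stays at $s$. Otherwise
it draws $(s',\sigma,\nu)$ uniformly, emits $(s,s',\sigma,\nu)$, and moves to
$s'$. This source is unifilar and its stationary law is uniform on $[h]$.

Let $S$ be the cyclic shift on $\R^\ell$, $(Sz)_i=z_{i-1}$. Put $\lambda_s:=s/h$
and $\beta_s:=(2-\lambda_s^2)^{1/2}$. For $\varepsilon\in(0,1/2]$, set $\sD=0$
and
\begin{equation}\label{eq:teacher}
(\sA,\sB,\sC):=
\begin{cases}
(\lambda_sS,\ 0,\ 0)&\text{on a blank in state $s$},\\[2pt]
\bigl(\sqrt{1-\varepsilon}\,\beta_{s'}\diag(\sigma)S,\ \
\sqrt\varepsilon\,\beta_{s'}\nu,\ \ \sqrt{2/\ell}\,\nu^\top\bigr)
&\text{on $(s,s',\sigma,\nu)$}.
\end{cases}
\end{equation}
Given $s_1$, the token $\omega_0$ is blank with probability $1/2$, and otherwise
$s_0$ is uniform. Writing $\diag$ also for the diagonal part of a matrix, the
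objects in \eqref{eq:operators} are
\begin{equation}\label{eq:hardT}
\begin{gathered}
\T(X)(s)=\frac{\lambda_s^2}{2}SX(s)S^\top
+(1-\varepsilon)\frac{\beta_s^2}{2}\diag\bigl(S\langle X\rangle S^\top\bigr),\\
R(s)=\frac{\varepsilon\beta_s^2}{2}I,\qquad
\Err(X)=\frac1\ell\tr\langle X\rangle .
\end{gathered}
\end{equation}
In particular $\T(I)=I-R\preceq(1-\varepsilon/2)I$. Define
\[
z_t:=\sum_{j\ge1}\sA(\xi_{t-1})\cdots\sA(\xi_{t-j+1})\sB(\xi_{t-j}),
\qquad \F_t:=\sC(\xi_t)z_t .
\]
Given $s_t$, the summands are centered and uncorrelated, because they involve
independent sign vectors $\nu$. Their covariances $\T^{j-1}(R)$ sum to $I$. The
source state is almost surely determined by the last nonblank token. Hence $\F$
is a scalar target with $\E|\F_0|^2=1$, and \eqref{eq:real} holds.

\subsection{The loss of a parameter path}

\begin{lemma}\label{lem:goodpath}
If $1\le n\le\ell$ and $\gamma\ge1-\varepsilon^2$, then
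$E^{\rm path}_n\le1-n/\ell+2\varepsilon$.
\end{lemma}

\begin{proof}
Let $z'_t$ solve the recursion for $z_t$ with $z'_0=0$, and let
$\Gamma\in\R^{n\times\ell}$ select the first $n$ coordinates. Set
\[
x_t:=\lambda_{s_t}^{-t}\,\Gamma S^{-t}z'_t .
\]
On a blank, $x_{t+1}=x_t$ whatever the source state. On the token
$(s,s',\sigma,\nu)$, the matrix $\Lambda:=S^{-t-1}\diag(\sigma)S^{t+1}$ is
diagonal, so
\[
x_{t+1}=\lambda_{s'}^{-t-1}\beta_{s'}
\bigl(\sqrt{1-\varepsilon}\,\lambda_s^t\,\Gamma\Lambda\Gamma^\top x_t
+\sqrt\varepsilon\,\Gamma S^{-t-1}\nu\bigr).
\]
Let $y_t:=\sqrt{2/\ell}\,\lambda_s^t\,\nu^\top S^t\Gamma^\top x_t$ on this token,
and $y_t:=0$ on a blank. All coefficients depend only on $t$ and $\omega_t$, so
this is a parameter path. The vector $\lambda_{s_t}^tS^t\Gamma^\top x_t$ agrees
with $z'_t$ on a deterministic set of $n$ coordinates and vanishes on the others.
Therefore
\[
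\E|y_t-\F_t|^2\le\frac{\ell-n}{\ell}+\frac1\ell\E|z_t-z'_t|^2
=1-\frac n\ell+\Err\bigl(\T^t(I)\bigr)
\le1-\frac n\ell+\Bigl(1-\frac\varepsilon2\Bigr)^t .
\]
The discounted average of the last term is at most
$2(1-\gamma)/\varepsilon\le2\varepsilon$.
\end{proof}

\subsection{The loss of a tied model}

Fix a tied model with $K<\ell h$ states and $J_\gamma<\infty$. We repeat the
regression in Lemma~\ref{lem:path}, now with one estimator for all times. Let
$\rt$ be independent of the source, with $\mathbb P(\rt=t)=(1-\gamma)\gamma^t$.
For every nonnegative process $U_t$,
\begin{equation}\label{eq:shift}
\E U_{\rt+j}\le\gamma^{-j}\,\E U_\rt,\qquad j\ge0 .
\end{equation}
The model may be unstable, so let $\mathcal V_s$ be the space of affine functions
$f$ on $\R^K$ with $\E[f(x_\rt)^2\mid s_\rt=s]<\infty$. Given $s_\rt=s$, let
$g_s(x_\rt)$ be the least-squares approximation of $z_\rt$ with coordinates in
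$\mathcal V_s$. Define
\begin{gather*}
\hat z_t:=g_{s_t}(x_t),\qquad e_t:=z_t-\hat z_t,\qquad
w_t:=\sA(\xi_t)\hat z_t+\sB(\xi_t)-\hat z_{t+1},\\
M(s):=\E[\hat z_\rt\hat z_\rt^\top\mid s_\rt=s],\qquad
\Delta(s):=\E[w_\rt w_\rt^\top\mid s_{\rt+1}=s].
\end{gather*}
Then $0\preceq M\preceq I$. Since $\mathcal V_s$ contains the constants,
$\E[\hat z_\rt\mid s_\rt]=0$.

\begin{lemma}[Covariance balance]\label{lem:balance}
We have $J_\gamma\ge\Err(I-M)$ and
$\T(I-M)+\Delta\preceq\gamma^{-1}(I-M)$.
\end{lemma}

\begin{proof}
Condition on one of the finitely many possible values $(s,a,s')$ of $\xi_\rt$.
The law of $(x_\rt,z_\rt)$ is then the same as its law given $s_\rt=s$. On this
event $y_\rt$ and $\hat z_{\rt+1}$ are affine functions of $x_\rt$, because the
model is tied. They are square integrable, by $J_\gamma<\infty$ and by
\eqref{eq:shift} respectively. Their coordinates thus lie in $\mathcal V_s$ and
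are orthogonal to $e_\rt$. The identities \eqref{eq:split} now give the first
claim and
\[
\bigl(\T(I-M)+\Delta\bigr)(s)=\E[e_{\rt+1}e_{\rt+1}^\top\mid s_{\rt+1}=s].
\]
Both $s_\rt$ and $s_{\rt+1}$ are uniform, so \eqref{eq:shift} bounds the
right-hand side by $\gamma^{-1}(I-M(s))$.
\end{proof}

\begin{lemma}[A missing eigenvalue]\label{lem:missing}
There is a constant $c_0=c_0(h,\ell)$ such that, if $\gamma\ge1/2$, then for some
$s\in[h]$ the smallest eigenvalue of $M(s)$ is at most
$c_0\tr\langle\Delta\rangle$.
\end{lemma}

\begin{proof}
The $\ell h$ numbers $\lambda_s\zeta$, with $s\in[h]$ and $\zeta^\ell=1$, are
distinct. Choose $r\in(0,1]$ so that the open discs of radius $r$ around them are
disjoint. The gate $A(\circ)$ has only $K<\ell h$ eigenvalues
$\mu_1,\dots,\mu_K$. Hence some $\mu=\lambda_s\zeta$ satisfies
$|\mu-\mu_i|\ge r$ for all $i$. Let $\chi(X)=\sum_{j=0}^K\chi_jX^j$ be the
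characteristic polynomial of $A(\circ)$. Since
$1+|\mu_i|\le2+|\mu-\mu_i|\le(3/r)|\mu-\mu_i|$,
\begin{equation}\label{eq:chi}
\sum_j|\chi_j|\le\prod_i(1+|\mu_i|)\le(3/r)^K|\chi(\mu)| .
\end{equation}

Let $\mathcal B$ be the event that $s_\rt=s$ and
$\omega_\rt=\dots=\omega_{\rt+K-1}=\circ$. It has probability $2^{-K}/h$. On
$\mathcal B$, the differences $x_{\rt+j}-A(\circ)^jx_\rt$ are deterministic and
$\hat z_{\rt+j}=g_s(x_{\rt+j})$ for $0\le j\le K$. By the Cayley--Hamilton
theorem, $\sum_j\chi_j\hat z_{\rt+j}$ equals a deterministic vector $b$ on
$\mathcal B$.

Choose a unit vector $a\in\mathbb C^\ell$ with $a^*S=\zeta a^*$. On $\mathcal B$
we have $a^*\hat z_{\rt+j+1}=\mu\,a^*\hat z_{\rt+j}-a^*w_{\rt+j}$ for $j<K$. As
$|\mu|\le1$, it follows that
$|a^*\hat z_{\rt+j}-\mu^ja^*\hat z_\rt|\le\sum_{i<K}|w_{\rt+i}|$ for $j\le K$.
Multiplying by $\chi_j$, summing, and using \eqref{eq:chi}, we get
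\[
\Bigl|a^*\hat z_\rt-\frac{a^*b}{\chi(\mu)}\Bigr|
\le(3/r)^K\sum_{i<K}|w_{\rt+i}|\qquad\text{on }\mathcal B .
\]
Given $\mathcal B$, the vector $\hat z_\rt$ is still centered with covariance
$M(s)$, by Assumption~\ref{ass:main}(1). Squaring and applying \eqref{eq:shift}
gives
\[
\frac{2^{-K}}{h}\,a^*M(s)a\le(3/r)^{2K}K^2\gamma^{-K}\,\E|w_\rt|^2 .
\]
Since $\E|w_\rt|^2=\tr\langle\Delta\rangle$ and $K<\ell h$, the lemma follows.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $h,\ell\ge1$ and $\eta>0$. For all sufficiently small $\varepsilon$ and all
$\gamma\in[1-\varepsilon^2,1)$, the unit-variance target defined by
\eqref{eq:teacher} satisfies
\[
E^{\rm path}_n\le1-\frac n\ell+\eta\quad(1\le n\le\ell),
\qquad
E^{\rm tied}_K\ge1-\eta\quad(K<\ell h).
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:goodpath}. Suppose that the second fails
along a sequence $\varepsilon\to0$ with $\gamma\ge1-\varepsilon^2$, and choose
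tied models with $J_\gamma<1-\eta$. The associated fields $M$ and $\Delta$ are
bounded, by Lemma~\ref{lem:balance}. Pass to a subsequence along which they
converge to $M_*$ and $\Delta_*$. Let $\T_0$ be the map \eqref{eq:hardT} with
$\varepsilon=0$, so that $\T_0(I)=I$. In the limit, Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:limit}
\Err(M_*)\ge\eta,\qquad 0\preceq\Delta_*\preceq\T_0(M_*)-M_* .
\end{equation}
Because $\lambda_s^2+\beta_s^2=2$, the functional
$X\mapsto\sum_s\beta_s^{-2}\tr X(s)$ is invariant under $\T_0$. It is positive on
every nonzero positive semidefinite field. Hence $\T_0(M_*)=M_*$ and
$\Delta_*=0$.

The off-diagonal part $O(s)$ of $M_*(s)$ satisfies
$O(s)=\frac12\lambda_s^2SO(s)S^\top$, so it vanishes. The diagonal entries
satisfy
\[
m(s,i)=\frac{\lambda_s^2}{2}\,m(s,i-1)+\frac{\beta_s^2}{2h}\sum_{s'}m(s',i-1),
\qquad i\in\mathbb Z/\ell\mathbb Z .
\]
The right-hand side is an average that gives positive weight to every
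$m(s',i-1)$. If the maximum of $m$ is attained at $(s,i)$, it is therefore
attained at every $(s',i-1)$, and by iteration everywhere. Thus $M_*=mI$ for a
scalar $m$, and $m\ge\eta$ by \eqref{eq:limit}. But Lemma~\ref{lem:missing} gives
$m\le c_0\tr\langle\Delta_*\rangle=0$, a contradiction.
\end{proof}

\subsection{The exact price}

\begin{theorem}[Price of weight tying]\label{thm:price}
Let $h,n,\ell\ge1$ be integers and let $K=\ell h-1$. Then
\[
\boxed{\ \Pi_h(n,K)=\frac{\ell}{\ell-n}=\frac{K+1}{K+1-nh}\ }
\qquad\text{if }\ell>n .
\]
Moreover, $\Pi_h(n,K')=\infty$ for every $K'<nh$.
\end{theorem}

\begin{proof}
For $\ell>n$, Theorem~\ref{thm:upper}(2) gives the upper bound.
Theorem~\ref{thm:lower} gives $\Pi_h(n,K)\ge(1-\eta)/(1-n/\ell+\eta)$ for every
$\eta>0$. Applied with $\ell=n$, it gives $\Pi_h(n,K')\ge(1-\eta)/\eta$ for every
$K'<nh$ and every $\eta>0$.
\end{proof}

\begin{remark}[Consequences]
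The price is nonincreasing in $K$, so the theorem brackets it when $h$ does not
divide $K+1$. In particular, $\Pi_h(n,K)\to\kappa/(\kappa-h)$ as $n\to\infty$
with $K/n\to\kappa>h$. Taking $\ell=2n$ gives
\[
E^{\rm tied}_{2nh-1}\le2E^{\rm path}_n\le2E^{\rm tied}_n .
\]
Thus, on a fixed unifilar source, paths and tied models approximate each target
at the same polynomial rates. No such comparison holds uniformly over sources:
the case $\ell=n=1$ of Theorem~\ref{thm:lower} gives a task that a one-state path
nearly solves, and on which every tied model with fewer than $h$ states is barely
better than the zero predictor.
\end{remark}

\section{Applications to continuous-time SSM training}\label{sec:cont}

We return to the dynamics of \cite{FL}, with coefficients that read the current
value of the input:
\begin{equation}\label{eq:ode}
\dot x(t)=A(\omega(t);u(t))\,x(t)+B(\omega(t);u(t)),\qquad y(t)=Cx(t).
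\end{equation}
A \emph{tied ODE model} is a system
$\dot x=\tilde A(\omega(t))x+\tilde B(\omega(t))$, $y=\tilde Cx$, with arbitrary
continuous $\tilde A,\tilde B$ and an arbitrary matrix $\tilde C$. We first
transfer the upper bound, and then show that stationarity of the input does not
suffice for one.

\subsection{Held inputs}

\begin{corollary}\label{cor:hold}
Let the source be unifilar on a finite alphabet $\Sigma\subset\R^d$, and hold the
input at $\omega_t$ on $[t,t+1)$. Let initial states be functions of $s_0$, and
use the sampled loss $T^{-1}\sum_{t<T}\E|y(t+1)-\F_t|^2$. For $\ell>n$, the
infimum of this loss over tied ODE models with $2(\ell h+d')$ states is at most
$4\ell/(\ell-n)$ times the loss of any $n$-state system \eqref{eq:ode} with
bounded measurable coefficients.
\end{corollary}

\begin{proof}
Sampling \eqref{eq:ode} at integer times gives a path \eqref{eq:ssm}, to which
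Corollary~\ref{cor:horizon} applies. Append a constant coordinate and the output
to the state of a resulting tied model. This gives a linear recurrence of
dimension $\ell h+d'$ with one matrix per token and a fixed readout. The loss
$\bar J_T$ is continuous in these matrices, so we may take them invertible. Each
then has a complex logarithm, which we use as the generator for that token.
Separating real and imaginary parts doubles the dimension.
\end{proof}

\subsection{An unbounded gap for the ensemble-control problem}

Problem $(\mathbf P_S^\tau)$ of \cite{FL} minimizes
\[
J^\tau[u]=\int_0^T\E|Cx(t)-\F[\omega](t)|^2\,\dd t
+\frac\tau2\int_0^T|u(t)|^2\,\dd t
\]
over measurable paths in a compact convex set $U$ with nonempty interior. Their
Assumption~2.1 asks for a compact set of continuous inputs, a continuous target
map and initial state, and continuous coefficients with two bounded derivatives
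in the parameter.

\begin{theorem}[Unbounded gap]\label{thm:cont}
For every $K\ge1$ and $\eta>0$ there are a stationary input process, a target
generated by a tied ODE model, a system \eqref{eq:ode} with three states, and
constants $\tau_0,T_0>0$ with the following properties. Assumption~2.1 of
\cite{FL} holds on every interval $[0,T]$. For all $T\ge T_0$ and
$\tau\le\tau_0$,
\[
\inf_uJ^\tau[u]\le\eta\int_0^T\E|\tilde y(t)-\F[\omega](t)|^2\,\dd t
\]
whenever $\tilde y$ is the output of a tied ODE model with at most $K$ states and
a deterministic initial state.
\end{theorem}

\begin{proof}
Let $q:=2(K+1)$, $L:=2q+1$, and $\alpha_k:=2\pi k/L\in(0,\pi)$ for $k\in[q]$. Let
$\phi$ be the symmetric triangular pulse on $[0,1]$ with integral one. The input
has an erase channel $\omega^{\rm e}$, write channels $\omega^{\rm w}_k$, and
read channels $\omega^{\rm r}_k$. A \emph{block} with label $(k,j)$ consists, in
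order, of a pulse in $\omega^{\rm e}$, a pulse in $\omega^{\rm w}_k$, silence of
length $j$, a pulse in $\omega^{\rm r}_k$, and silence of length one. We
concatenate blocks with independent uniform labels in $[q]\times[L]$ and take the
stationary version of this renewal process. The blocks that start after time zero
have independent uniform labels, independent of the earlier input.

For $\varrho=e^{-\Lambda}\le1/2$, define the target and the trainable system by
\begin{align*}
\dot z_k&=(i\alpha_k-\Lambda\omega^{\rm e})z_k+\omega^{\rm w}_k,&
\dot{\F}&=-\Lambda\omega^{\rm e}\F+\sum_k\omega^{\rm r}_k\operatorname{Re}z_k,\\
\dot x&=-\Lambda\omega^{\rm e}x+\sum_k\omega^{\rm w}_k\,\overline{u_k},&
\dot y&=-\Lambda\omega^{\rm e}y+\sum_k\omega^{\rm r}_k\operatorname{Re}(u_kx),
\end{align*}
with zero initial values. The trainable state is $(x,y)\in\mathbb C\times\R$, its
output is $y$, and $U=\{u\in\mathbb C^q:|u_k|\le1\text{ for all }k\}$. The inputs
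are uniformly bounded and uniformly Lipschitz, so their law has compact support
in $C([0,T];\R^{2q+1})$. The target depends continuously on the input, and the
coefficients are affine in $u$. Thus Assumption~2.1 of \cite{FL} holds.

Take the path $u_k(t)=e^{i\alpha_kt}$. An erase pulse multiplies the modulus of
each state by $\varrho$, and a write pulse adds at most one. Hence
$|x|,|z_k|\le2$ and, in the same way, $|\F|\le4$. In a block with label $(k,j)$,
the difference $x-e^{-i\alpha_kt}z_k$ is constant after the erase pulse and has
modulus at most $4\varrho$. It is zero in the block that contains $t=0$. Each
read pulse therefore changes $y-\F$ by at most $4\varrho$, while each erase pulse
multiplies it by $\varrho$. It follows that $|y-\F|\le8\varrho$, and
\begin{equation}\label{eq:contpath}
J^\tau[u]\le(64\varrho^2+\tau q/2)\,T .
\end{equation}

Now consider a tied ODE model with at most $K$ states, and a block that starts
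after time zero. During the last unit of this block, $\F$ is within $6\varrho$ of
\[
\psi_k(j):=b_k^2\cos\bigl(\alpha_k(j+1)\bigr),\qquad
b_k:=\int_0^1\phi(r)\cos\bigl(\alpha_k(r-\tfrac12)\bigr)\,\dd r>0 .
\]
For the uniform law on $[L]$, the functions $\psi_k$ are orthogonal and have
squared norms $b_k^4/2$. Put $b:=\min_kb_k$.

Condition on the input before the block and on $k$. The state of the tied model
after the write pulse is then fixed. Each unit of silence applies the same affine
map, with linear part $G=e^{\tilde A(0)}$. Hence the output at any given instant
of the last unit, viewed as a function of $j$, satisfies the linear recurrence
with characteristic polynomial $(X-1)\det(XI-G)$. The solutions form a space
$\mathcal V$ that depends only on $G$ and has dimension at most $K+1=q/2$.
Bessel's inequality gives
\[
\frac1q\sum_{k=1}^q\operatorname{dist}(\psi_k,\mathcal V)^2
\ge\frac{b^4}{2}\Bigl(1-\frac{\dim\mathcal V}{q}\Bigr)\ge\frac{b^4}{4}.
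\]
If $6\varrho\le b^2/4$, the triangle inequality shows that the block contributes
at least $b^4/16$ to the expected error. Blocks have length at most $L+4$, so the
first $\lfloor T/(L+4)\rfloor-1$ blocks after time zero end by time $T$. For
$T\ge T_0:=4(L+4)$, the error of the tied model is therefore at least
$b^4T/(32(L+4))$. Neither $b$ nor $L$ depends on $\varrho$. Comparing with
\eqref{eq:contpath} and choosing $\varrho$ and $\tau_0$ small completes the proof.
\end{proof}

\begin{remark}[Scope]
Our results compare optimal values. They do not assert that gradient descent
finds the tied model \eqref{eq:student}, or that this model has diagonal gates.
We do not know the best constant in Corollary~\ref{cor:horizon}, or whether
hidden Markov sources admit a bound with a linear readout that is independent of
the horizon.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:density}}\label{app:density}

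\begin{proof}
Finite linear combinations of indicators of measurable rectangles are dense in
$L^2$. We may therefore take $\F'_t=f(\bar\omega_{t-m},\dots,\bar\omega_t)$,
where $m\ge1$ and $\bar\omega_t$ is the cell containing $\omega_t$ in a finite
measurable partition of $\Sigma$. Let $v_t$ be the indicator vector of the word
$(\bar\omega_{t-m},\dots,\bar\omega_{t-1})$. Both $v_{t+1}$ and $\F'_t$ are linear
functions of $v_t$ with coefficients depending on $\bar\omega_t$.

Let $\bar v_s$ be the mean of $v_t$ given $s_t=s$. Factor its conditional
covariance as $G_sG_s^\top$, where $G_s$ has full column rank $N(s)$. On
$\{s_t=s\}$, the vector $v_t-\bar v_s$ lies almost surely in the range of $G_s$.
Thus $v_t=\bar v_s+G_sz_t$ for a unique $z_t\in\R^{N(s)}$, which has conditional
mean zero and conditional covariance $I$. Substituting this expression into the
linear relations for $v_{t+1}$ and $\F'_t$ gives \eqref{eq:real}. The
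coefficients take finitely many values, so they are bounded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAK}
V.~M. Adamyan, D.~Z. Arov, and M.~G. Kre\u{\i}n.
Analytic properties of Schmidt pairs for a Hankel operator and the generalized
Schur--Takagi problem.
\emph{Math. USSR-Sb.}, 15:31--73, 1971.

\bibitem{BPP}
B.~Balle, P.~Panangaden, and D.~Precup.
Singular value automata and approximate minimization.
\emph{Math. Structures Comput. Sci.}, 29:1444--1478, 2019.

\bibitem{BCQ}
L.~Baratchart, S.~Chevillard, and T.~Qian.
Minimax principle and lower bounds in $H^2$-rational approximation.
arXiv:1501.01161, 2015.

\bibitem{CC}
C.~Cedillo Vayson de Pradenne and J.~Cotler.
Proper agnostic learning of matrix product states and tree tensor networks.
arXiv:2609.30148, 2026.

\bibitem{CFM}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques.
\emph{Discrete-Time Markov Jump Linear Systems}. Springer, 2005.

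\bibitem{Cover}
T.~M. Cover.
Hypothesis testing with finite statistics.
\emph{Ann. Math. Statist.}, 40:828--835, 1969.

\bibitem{FL}
Y.~Feng and J.~Lu.
State-space models through the lens of ensemble control.
arXiv:2603.13587, 2026.

\bibitem{GLPW}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent directions: simple and deterministic matrix sketching.
\emph{SIAM J. Comput.}, 45:1762--1792, 2016.

\bibitem{Glover}
K.~Glover.
All optimal Hankel-norm approximations of linear multivariable systems and their
$L^\infty$-error bounds.
\emph{Internat. J. Control}, 39:1115--1193, 1984.

\bibitem{Mamba}
A.~Gu and T.~Dao.
Mamba: linear-time sequence modeling with selective state spaces.
In \emph{Conference on Language Modeling}, 2024.

\bibitem{S4}
A.~Gu, K.~Goel, and C.~R\'e.
Efficiently modeling long sequences with structured state spaces.
In \emph{International Conference on Learning Representations}, 2022.

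\bibitem{HC}
M.~E. Hellman and T.~M. Cover.
Learning with finite memory.
\emph{Ann. Math. Statist.}, 41:765--782, 1970.

\bibitem{KVPF}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret.
Transformers are RNNs: fast autoregressive transformers with linear attention.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{LPR}
C.~Lacroce, P.~Panangaden, and G.~Rabusseau.
Towards an AAK theory approach to approximate minimization in the multi-letter
case. arXiv:2206.00172, 2022.

\bibitem{LHEL}
Z.~Li, J.~Han, W.~E, and Q.~Li.
Approximation and optimization theory for linear continuous-time recurrent neural
networks. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{Cirone}
N.~Muca Cirone, A.~Orvieto, B.~Walker, C.~Salvi, and T.~Lyons.
Theoretical foundations of deep selective state-space models.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{PVWC}
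D.~Perez-Garcia, F.~Verstraete, M.~M. Wolf, and J.~I. Cirac.
Matrix product state representations.
\emph{Quantum Inf. Comput.}, 7:401--430, 2007.

\bibitem{Popescu}
G.~Popescu.
Multivariable Nehari problem and interpolation.
\emph{J. Funct. Anal.}, 200:536--581, 2003.

\bibitem{SD}
J.~S. Shamma and M.~A. Dahleh.
Time-varying versus time-invariant compensation for rejection of persistent
bounded disturbances and robust stabilization.
\emph{IEEE Trans. Automat. Control}, 36:838--847, 1991.

\bibitem{Song}
Y.~Song.
The cost of long memory: state, context, and stability complexity in sequence
models. arXiv:2610.08816, 2026.

\bibitem{TV}
S.~Treil and A.~Volberg.
A fixed point approach to Nehari's problem and its applications.
\emph{Oper. Theory Adv. Appl.}, 71:165--186, 1994.

\end{thebibliography}

\end{document}
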